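\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\fI}{\mathfrak I}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{An elementary proof of the entanglement-assisted capacity formulas for
finite-dimensional compound and arbitrarily varying quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two capacity formulas of Boche, Jan\ss en and Kaltenstadler for
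entanglement-assisted message transmission over compound and arbitrarily varying quantum
channels. As in their work, input and output are finite-dimensional, the set of channels is
arbitrary, the error may be average or maximal, and entanglement must be consumed at a finite
rate. One deterministic code construction serves both models and has exponentially small maximal
error at every rate below capacity. Its analysis uses compactness, Hoeffding's inequality, a
counting argument and Pythagoras' theorem. The weak converse is derived from standard entropy
inequalities.
\end{abstract}

\section{Introduction}

A sender and a receiver who share entanglement can transmit classical messages over a known
memoryless quantum channel $\cN$ at any rate below $\max_\rho I(\rho,\cN)$, the maximal quantum
mutual information of the channel \cite{BSST}. Suppose they only know a set $\fI$ of possible
channels. In the \emph{compound} model, one unknown member of $\fI$ acts throughout the
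transmission. In the \emph{arbitrarily varying quantum channel} (AVQC) model, a jammer selects a
member of $\fI$ for each use. Boche, Jan\ss en and Kaltenstadler \cite{BJK} showed that, in finite
dimensions, the respective capacities are
\[
 \sup_\rho\ \inf_{\cN\in\fI} I(\rho,\cN)
 \qquad\text{and}\qquad
 \sup_\rho\ \inf_{\cN\in\conv(\fI)} I(\rho,\cN).
\]
The first formula was found independently by Berta, Gharibyan and Walter \cite{BGW}.

We obtain the direct parts of both formulas from a single statement,
Proposition~\ref{prop:code}. At any rate below the first expression, there are codes which are
reliable for every product channel $\cN_1\otimes\dots\otimes\cN_n$ whose \emph{arithmetic mean}
$\frac1n\sum_i\cN_i$ lies in $\fI$. Equal factors give the compound case, and replacing $\fI$ by its
convex hull gives the AVQC case. The proof rests on two observations.

The first concerns the receiver's test for correlation between the channel output and a reference
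system. An entropy-typical projection asks whether an average of single-system observables is
above or below a threshold. On a product state, the expectation of that average depends only on
the mean of the factors. So one such projection accepts all product states whose mean lies in an
open set, and by compactness a fixed finite number of them suffices for all blocklengths. Varying
channels and infinite sets of channels therefore cause no extra work.

The second concerns the encoder. The parties share $q$ entangled pairs for each channel use, and
a word in $\{1,\dots,q\}^n$ tells the sender which half to transmit at each use. If two words agree
in few places, the reference systems named by one are uncorrelated with the output produced by the
other, except at those places. Any classical code of large minimum distance will thus do. This
gives small maximal error and a finite entanglement rate without random coding.

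\subsection*{Related work}

The proof in \cite{BJK} combines the encoding of \cite{HDW} with Mosonyi's coding theorem for
compound classical-quantum channels \cite{Mos}. It passes to finite AVQCs by Ahlswede's
robustification and elimination techniques, and to infinite ones by approximation with polytopes.
The compound formula has also been proved by decoupling \cite{BGW}, and by position-based decoding
with a union of projections \cite{AJW2}.

The shortest earlier proofs known to us are the following two. For compound channels, Watanabe,
Matsuura and Takagi \cite{WMT} combine position-based decoding with a correlation test, which they
build from Schur--Weyl duality and analyze with R\'enyi information. A related test for arbitrarily
varying classical-quantum states is due to Dasgupta, Warsi and Hayashi \cite{DWH}. For jammed
channels, Cao, Yao and Berta \cite{CYB} combine a minimax theorem, a one-shot coding theorem and a
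generalized asymptotic equipartition theorem. Like Belzig \cite{Bel}, they also allow entangled
jamming, which we do not treat.

The definitions in \cite{BJK} include a requirement which needs separate attention in these
approaches: the entanglement rate must be finite. The capacity in \cite{CYB} is defined without it.
Position-based coding in its usual form \cite{AJW1} violates it, because it spends a separate block
of entangled pairs on each message. Anshu and Jain \cite{AJ} reduced this cost for a known channel
by means of embezzling states.

The proof below covers both models and meets this requirement. It invokes no earlier coding or
hypothesis testing theorem. It uses no representation theory, R\'enyi quantities, minimax theorem
or Hayashi--Nagaoka inequality, and it has no robustification or derandomization step.

Its components have well-known origins. Encoding by the choice of an entangled pair is the idea of
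Anshu, Jain and Warsi \cite{AJW1}. Products of typical projections go back to \cite{Hol,SW}, and
Winter \cite{Win} used the law of large numbers for product states with a given mean. Merging
several tests through the spectrum of their sum is related to the quantum OR constructions of
\cite{HLM,AJW2}. We decode sequentially \cite{GLM}, and Lemma~\ref{lem:seq} and its proof are
Sen's \cite{Sen}. The greedy choice of words is Gilbert's \cite{Gil}, and replacing disjoint blocks
by blocks of small overlap is familiar from Nisan and Wigderson \cite{NW}. The converse is the usual
chain rule argument. Our contribution is the way these are combined in Lemma~\ref{lem:test} and
Proposition~\ref{prop:code}.

\section{Notation and conventions}

Hilbert spaces are finite-dimensional, $d_A:=\dim\cH_A$, logarithms are binary, and
$[n]:=\{1,\dots,n\}$. We write $\cS(\cH)$ for the states on $\cH$ and $\cC(\cH,\cK)$ for the quantum
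channels from $\cH$ to $\cK$. System labels as subscripts denote partial traces over the remaining
systems. Tensor factors are reordered, and identity factors omitted, where convenient. For
Hermitian $H$, the symbols $\{H\ge t\}$ and $\{H\le t\}$ denote spectral projections.

With $\|\cdot\|$ the operator norm and $\|\cdot\|_2$ the Hilbert--Schmidt norm, each state $\eta$
defines a seminorm
\[
 \|Z\|_\eta:=\|Z\eta^{1/2}\|_2 .
\]
It satisfies $\|\one\|_\eta=1$ and $\|YZ\|_\eta\le\|Y\|\,\|Z\|_\eta$, and
$\|P\|_\eta^2=\tr(P\eta)$ for each (orthogonal) projection $P$.

The von Neumann entropy is $S(\rho):=-\tr(\rho\log\rho)$, and
$I(F;B)_\omega:=S(\omega_F)+S(\omega_B)-S(\omega)$. For $\rho\in\cS(\cH_A)$ with a purification
$\psi\in\cS(\cH_F\otimes\cH_A)$ and $\cN\in\cC(\cH_A,\cH_B)$, the quantity
\[
 I(\rho,\cN):=I(F;B)_{(\id\otimes\cN)(\psi)}
\]
does not depend on the choice of $\psi$. The direct part uses continuity of $S$. The converse uses
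Fano's inequality, concavity of $S$, and nonnegativity, the chain rule and data processing for
mutual information \cite{Wil}.

We also use Hoeffding's inequality \cite{Hoe}. If $n$ independent random variables take values in
an interval of length $w$, then their mean exceeds its expectation by $\delta>0$ or more with
probability at most $e^{-2n\delta^2/w^2}$. The same holds for deviations in the other direction.

\section{Basic definitions and main results}

The coding scenarios are those of \cite{BJK}. Throughout, $\fI\subset\cC(\cH_A,\cH_B)$ is an
arbitrary nonempty set, and
\[
 I_*(\fI):=\sup_{\rho\in\cS(\cH_A)}\ \inf_{\cN\in\fI} I(\rho,\cN).
\]

\begin{definition}
An \emph{$(n,L,M)$-code} consists of a pure state $\Psi\in\cS(\cK_A\otimes\cK_B)$ with
$\dim\cK_A=L$, channels $\cE_m\in\cC(\cK_A,\cH_A^{\otimes n})$, and operators $D_m\ge0$ on
$\cH_B^{\otimes n}\otimes\cK_B$, $m\in[M]$, with $\sum_mD_m\le\one$. Its error for message $m$ and
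its average error on a channel $\cM\in\cC(\cH_A^{\otimes n},\cH_B^{\otimes n})$ are
\[
 e_m(\cM):=\tr\big((\one-D_m)\,((\cM\circ\cE_m)\otimes\id)(\Psi)\big),
 \qquad
 \overline e(\cM):=\frac1M\sum_{m=1}^M e_m(\cM).
\]
\end{definition}

\subsection{Compound memoryless quantum channels}

\begin{definition}\label{def:rate}
A rate $R\ge0$ is \emph{achievable} for the compound channel $\fI$ under the average error
criterion if there is $R_e<\infty$ such that, for all $\epsilon,\delta>0$ and all large $n$, some
$(n,L,M)$-code satisfies
\[
 \frac1n\log M\ge R-\delta,\qquad \frac1n\log L\le R_e,\qquad
 \overline e(\cN^{\otimes n})\le\epsilon\quad\text{for all }\cN\in\fI .
\]
The supremum of these rates is $\overline C_{EA}(\fI)$. Using $\max_me_m$ in place of $\overline e$
defines $C_{EA}(\fI)$.
\end{definition}

For compound channels, \cite{BJK} lets $R_e$ depend on $\epsilon$ and $\delta$. Our proof covers
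that version too, since the converse needs no bound on $L$.

\begin{theorem}[{\cite[Theorem 1]{BJK}}]\label{thm:comp}
For every nonempty $\fI\subset\cC(\cH_A,\cH_B)$,
\[
 \overline C_{EA}(\fI)=C_{EA}(\fI)=I_*(\fI).
\]
\end{theorem}

\subsection{Arbitrarily varying channels}

The capacities $\overline C^{AV}_{EA}(\fI)$ and $C^{AV}_{EA}(\fI)$ are defined as in
Definition~\ref{def:rate}, with the error bound required for all
$\cN_1\otimes\dots\otimes\cN_n$ with $\cN_1,\dots,\cN_n\in\fI$.

\begin{theorem}[{\cite[Theorem 2]{BJK}}]\label{thm:avqc}
For every nonempty $\fI\subset\cC(\cH_A,\cH_B)$,
\[
 \overline C^{AV}_{EA}(\fI)=C^{AV}_{EA}(\fI)=C_{EA}(\conv(\fI))=I_*(\conv(\fI)).
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Compound memoryless channels}

The following proposition supplies the codes for both theorems.

\begin{proposition}\label{prop:code}
Let $0\le R<I_*(\fI)$. There are $q\in\mathbb N$ and $c>0$ such that, for all large $n$, some
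$(n,d_A^{\,qn},\lceil2^{nR}\rceil)$-code satisfies
\[
 \max_m\ e_m(\cN_1\otimes\dots\otimes\cN_n)\le2^{-nc}
\]
for all $\cN_1,\dots,\cN_n\in\cC(\cH_A,\cH_B)$ with $\frac1n\sum_{i=1}^n\cN_i\in\fI$.
\end{proposition}

We need two lemmas. The first turns binary tests into a decoder.

\begin{lemma}[Sen \cite{Sen}]\label{lem:seq}
For projections $P_1,\dots,P_k$ and a state $\eta$,
\begin{equation}\label{eq:pyth}
 \|\one-P_k\cdots P_1\|_\eta^2\le\sum_{i=1}^k\tr\big((\one-P_i)\eta\big).
\end{equation}
For projections $T_1,\dots,T_M$ there are $D_1,\dots,D_M\ge0$ with $\sum_mD_m\le\one$ such that, for
all $m$ and all states $\eta$,
\begin{equation}\label{eq:seq}
 \tr\big((\one-D_m)\eta\big)\le
 2\Big(\tr\big((\one-T_m)\eta\big)+\sum_{l<m}\tr(T_l\eta)\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
For a projection $P$ and any operator $Z$, the two terms in $\one-PZ=(\one-P)+P(\one-Z)$ have
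orthogonal ranges. Hence $\|\one-PZ\|_\eta^2\le\|\one-P\|_\eta^2+\|\one-Z\|_\eta^2$, and
\eqref{eq:pyth} follows by induction.

Put $W_1:=\one$, $W_{m+1}:=(\one-T_m)W_m$ and
$D_m:=W_m^*T_mW_m=W_m^*W_m-W_{m+1}^*W_{m+1}$. The sum of the $D_m$ telescopes and is at most $\one$.
By $1-y^2\le2(1-y)$ and the triangle inequality,
\[
 \tr\big((\one-D_m)\eta\big)=1-\|T_mW_m\|_\eta^2\le2\|\one-T_mW_m\|_\eta .
\]
Now apply \eqref{eq:pyth} to the product $T_mW_m$.
\end{proof}

The second lemma provides the test.

\begin{lemma}\label{lem:test}
Let $\sigma\in\cS(\cH_F)$ be invertible and $r\in\mathbb R$. Let
$\Omega\subset\cS(\cH_F\otimes\cH_B)$ be nonempty and compact, with $\omega_F=\sigma$ and
$I(F;B)_\omega>r$ for all $\omega\in\Omega$. There is $c'>0$ such that, for all large $n$, some
projection $T$ on $(\cH_F\otimes\cH_B)^{\otimes n}$ satisfies
\begin{align}
 \tr\big((\one-T)(\omega_1\otimes\dots\otimes\omega_n)\big)&\le2^{-nc'}
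 &&\text{for all states $\omega_i$ with }\tfrac1n\textstyle\sum_i\omega_i\in\Omega,
 \label{eq:accept}\\
 \tr\big(T(\sigma^{\otimes n}\otimes\beta)\big)&\le2^{-nr}
 &&\text{for all }\beta\in\cS(\cH_B^{\otimes n}).
 \label{eq:reject}
\end{align}
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $I(F;B)_\omega\ge r+7\delta$ on $\Omega$. For $\nu\in\Omega$ put
$\tau:=\nu+\varepsilon\one$, so that $\tau_B=\nu_B+\varepsilon d_F\one$. As $\varepsilon\downarrow0$,
we have $-\tr(\nu\log\tau)\to S(\nu)$ and $-\tr(\nu_B\log\tau_B)\to S(\nu_B)$. We can therefore fix
$\varepsilon=\varepsilon(\nu)>0$ such that the relatively open set
\[
 O_\nu:=\big\{\omega\in\Omega:\ -\tr(\omega\log\tau)<S(\nu)+\delta,\ \
 -\tr(\omega_B\log\tau_B)>S(\nu_B)-\delta\big\}
\]
contains $\nu$. By compactness there is a finite set $\Gamma\subset\Omega$, independent of $n$, with
$\Omega=\bigcup_{\nu\in\Gamma}O_\nu$. For each $\nu\in\Gamma$, with its operator $\tau$, define
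\begin{align*}
 P_\nu&:=\{\tau^{\otimes n}\ge2^{-n(S(\nu)+2\delta)}\},&
 Q_\nu&:=\{\tau_B^{\otimes n}\le2^{-n(S(\nu_B)-2\delta)}\},\\
 \Pi&:=\{\sigma^{\otimes n}\le2^{-n(S(\sigma)-\delta)}\},&
 Y_\nu&:=(\Pi\otimes Q_\nu)P_\nu .
\end{align*}
The test is
\[
 T:=\{\Lambda\ge2^{-n\delta}\},\qquad\text{where}\quad
 \Lambda:=\sum_{\nu\in\Gamma}Y_\nu Y_\nu^* .
\]

\emph{Proof of \eqref{eq:accept}.}
Let $\eta:=\omega_1\otimes\dots\otimes\omega_n$, and choose $\nu\in\Gamma$ such that
$\overline\omega:=\frac1n\sum_i\omega_i\in O_\nu$. Measuring $-\log\tau$ on each factor of $\eta$
gives independent outcomes. Their mean has expectation
$-\tr(\overline\omega\log\tau)<S(\nu)+\delta$, and $\tr((\one-P_\nu)\eta)$ is the probability that
it exceeds $S(\nu)+2\delta$. In the same way, $\one-Q_\nu$ and $\one-\Pi$ require the mean outcomes
of $-\log\tau_B$ and $-\log\sigma$, respectively, to fall more than $\delta$ below their
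expectations. By Hoeffding's inequality, each of the three probabilities is at most
$e^{-2n\delta^2/w^2}$, where $w>0$ bounds the spectral diameters of the finitely many observables
involved as $\nu$ ranges over $\Gamma$. So \eqref{eq:pyth} gives
$\|\one-Y_\nu\|_\eta^2\le3e^{-2n\delta^2/w^2}$. Since $Y_\nu Y_\nu^*\le\Lambda$, we also have
\[
 \|(\one-T)Y_\nu\|^2\le\|(\one-T)\Lambda(\one-T)\|\le2^{-n\delta}.
\]
Together, these bounds yield
\[
 \|\one-T\|_\eta\le\|(\one-T)(\one-Y_\nu)\|_\eta+\|(\one-T)Y_\nu\|_\eta
 \le\sqrt3\,e^{-n\delta^2/w^2}+2^{-n\delta/2},
\]
and squaring proves \eqref{eq:accept}.

\emph{Proof of \eqref{eq:reject}.}
By definition, $P_\nu\le2^{n(S(\nu)+2\delta)}\tau^{\otimes n}$ and
$\Pi\sigma^{\otimes n}\Pi\le2^{-n(S(\sigma)-\delta)}\one$. Therefore
\begin{align*}
 \tr\big(Y_\nu Y_\nu^*(\sigma^{\otimes n}\otimes\beta)\big)
 &=\tr\big(P_\nu(\Pi\sigma^{\otimes n}\Pi\otimes Q_\nu\beta Q_\nu)\big)\\
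 &\le2^{n(S(\nu)-S(\sigma)+3\delta)}\,\tr\big(\tau_B^{\otimes n}Q_\nu\beta Q_\nu\big)\\
 &\le2^{n(S(\nu)-S(\sigma)-S(\nu_B)+5\delta)}\ \le\ 2^{-n(r+2\delta)},
\end{align*}
where the last line uses the definition of $Q_\nu$ and the choice of $\delta$. As
$T\le2^{n\delta}\Lambda$, the left side of \eqref{eq:reject} is at most
$|\Gamma|\,2^{-n(r+\delta)}$. This is at most $2^{-nr}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
Choose $\rho$ and $\delta>0$ with $r:=R+2\delta<\inf_{\cN\in\fI}I(\rho,\cN)$. Let
$\psi\in\cS(\cH_F\otimes\cH_A)$ purify $\rho$ with $d_F=\operatorname{rank}\rho$, so that
$\sigma:=\psi_F$ is invertible. Write $\omega(\cN):=(\id\otimes\cN)(\psi)$. Let $T$ be the
projection given by Lemma~\ref{lem:test} for the closure $\Omega$ of $\{\omega(\cN):\cN\in\fI\}$.
With $\kappa:=d_B\|\sigma^{-1}\|\ge1$, every state $\omega$ on $\cH_F\otimes\cH_B$ obeys
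\begin{equation}\label{eq:crude}
 \omega\le\one\le\kappa\,\sigma\otimes\frac{\one}{d_B}.
\end{equation}
Fix $\gamma\in(0,1]$ with $\kappa^\gamma\le2^\delta$, and an integer $q$ with $q^\gamma\ge2^{R+1}$.

\emph{Words.}
At most $2^nq^{(1-\gamma)n}$ words in $[q]^n$ agree with a given word in $\gamma n$ or more places:
choose the set of agreements, then the remaining letters. Repeatedly pick a word and delete all
such words. This takes at least $(q^\gamma/2)^n\ge2^{nR}$ steps to exhaust $[q]^n$. So there are
$M:=\lceil2^{nR}\rceil$ words $x^1,\dots,x^M$, any two of which agree in fewer than $\gamma n$
places.

\emph{Code.}
The parties share $\Psi:=\psi^{\otimes qn}$ on pairs $F_{i,y}A_{i,y}$, where $i\in[n]$ and
$y\in[q]$. The sender holds the systems $A_{i,y}$, so $L=d_A^{\,qn}$. To send $m$, she puts
$A_{i,x^m_i}$ into the $i$-th channel for each $i$ and discards her other systems. Let $B_i$ be the
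$i$-th output, and let $T_l$ be the projection $T$ acting on the pairs $F_{i,x^l_i}B_i$, $i\in[n]$.
The receiver uses the operators $D_m$ which Lemma~\ref{lem:seq} assigns to $T_1,\dots,T_M$.

\emph{Error.}
Let $\frac1n\sum_i\cN_i\in\fI$, and let $\eta$ be the receiver's state when $m$ is sent. Its
marginal on the systems tested by $T_l$ is $\zeta_1\otimes\dots\otimes\zeta_n$, where
\[
 \zeta_i=\begin{cases}
  \omega(\cN_i)&\text{if }x^l_i=x^m_i,\\
  \sigma\otimes\cN_i(\rho)&\text{otherwise.}
 \end{cases}
\]
For $l=m$, the mean of the factors is $\omega(\frac1n\sum_i\cN_i)\in\Omega$, so
$\tr((\one-T_m)\eta)\le2^{-nc'}$ by \eqref{eq:accept}. For $l\ne m$, apply \eqref{eq:crude} at the
fewer than $\gamma n$ places of agreement. This gives
$\zeta_1\otimes\dots\otimes\zeta_n\le\kappa^{\gamma n}\sigma^{\otimes n}\otimes\beta$ for some state
$\beta$, so $\tr(T_l\eta)\le2^{n\delta}2^{-nr}=2^{-n(R+\delta)}$ by \eqref{eq:reject}. Since
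$M-1\le2^{nR}$, inequality \eqref{eq:seq} yields
\[
 e_m(\cN_1\otimes\dots\otimes\cN_n)\le2\big(2^{-nc'}+2^{-n\delta}\big)^{1/2}.\qedhere
\]
\end{proof}

We turn to the converse.

\begin{lemma}\label{lem:conv}
If an $(n,L,M)$-code has $\overline e(\cN^{\otimes n})\le\epsilon$ for all $\cN\in\fI$, then
$(1-\epsilon)\log M\le nI_*(\fI)+1$.
\end{lemma}

\begin{proof}
Let $X$ be a uniformly distributed message, $K$ the receiver's part of $\Psi$, and
$A_1,\dots,A_n$ the channel inputs. Let $\overline\rho$ be the mean of the $n$ marginal states of
the $A_i$. It depends only on the code.

Fix $\cN\in\fI$, call the outputs $B_1,\dots,B_n$, and put $G_i:=XKB_1\cdots B_{i-1}$. Fano's
inequality, data processing, $I(X;K)=0$ and the chain rule give
\[
 (1-\epsilon)\log M-1\le I(X;KB_1\cdots B_n)
 =\sum_{i=1}^nI(X;B_i|KB_1\cdots B_{i-1})\le\sum_{i=1}^nI(G_i;B_i).
\]
Let $\xi_i$ be the state of $G_iA_i$ after the first $i-1$ channel uses. Consider
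$\xi:=\frac1n\bigoplus_i\xi_i$ on $\cH_G\otimes\cH_A$, where $\cH_G:=\bigoplus_i\cH_{G_i}$. Since
$\xi_A=\overline\rho$, a purification of $\xi$ on $G'GA$ also purifies $\overline\rho$. Apply $\cN$
to its system $A$. Then $S(GB)-S(G)$ is the mean of the numbers $S(G_iB_i)-S(G_i)$, and by
concavity $S(B)$ is at least the mean of the $S(B_i)$. Hence
\[
 \frac1n\sum_{i=1}^nI(G_i;B_i)\le I(G;B)\le I(G'G;B)=I(\overline\rho,\cN).
\]
Thus $(1-\epsilon)\log M\le nI(\overline\rho,\cN)+1$. Take the infimum over $\cN\in\fI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Rate $0$ is achieved with $M=1$. By Proposition~\ref{prop:code} with $\cN_1=\dots=\cN_n$, every
$R\in[0,I_*(\fI))$ is achievable under the maximal error criterion, with $R_e=q\log d_A$
independent of $\epsilon$ and $\delta$. By Lemma~\ref{lem:conv}, a rate $R$ achievable under the
average error criterion obeys $(1-\epsilon)(R-\delta)\le I_*(\fI)$ for all
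$\epsilon,\delta\in(0,1)$. Therefore
\[
 I_*(\fI)\le C_{EA}(\fI)\le\overline C_{EA}(\fI)\le I_*(\fI).\qedhere
\]
\end{proof}

\subsection{Arbitrarily varying channels}

\begin{proof}[Proof of Theorem~\ref{thm:avqc}]
The mean of any $\cN_1,\dots,\cN_n\in\fI$ lies in $\conv(\fI)$. So Proposition~\ref{prop:code},
applied to $\conv(\fI)$, gives $I_*(\conv(\fI))\le C^{AV}_{EA}(\fI)$.

Conversely, if $\cN\in\conv(\fI)$, then $\cN^{\otimes n}$ is a convex combination of products
$\cN_1\otimes\dots\otimes\cN_n$ with factors in $\fI$. As $\overline e$ is affine in the channel, an
error bound for the AVQC also holds for the compound channel $\conv(\fI)$. Hence
\[
 I_*(\conv(\fI))\le C^{AV}_{EA}(\fI)\le\overline C^{AV}_{EA}(\fI)\le\overline C_{EA}(\conv(\fI)),
\]
and Theorem~\ref{thm:comp} completes the proof.
\end{proof}

\section{Conclusion}

Both capacity formulas of \cite{BJK} follow from one code whose error bound depends on the channel
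sequence only through its mean. We have not revisited the further results of \cite{BJK} on
additivity, continuity and strong converses.

The simple encoder has a cost. Its entanglement rate $q\log d_A$ is finite for each rate below
capacity, as the theorems require, but it grows as the rate approaches capacity. The codes of
\cite{BJK} need a rate of only about $\log d_A$. The appendix shows that Lemmas~\ref{lem:seq}
and~\ref{lem:test} give this as well, when used with a random encoder.

\appendix
\section{An encoding with less entanglement}

Nothing in this appendix is needed for Theorems~\ref{thm:comp} and~\ref{thm:avqc}. We use dense
coding on an eigenspace, in the manner of \cite{BSST,HDW}, and reduce the shared randomness by an
operator tail bound, as in \cite{BDNW}. The bound is the following \cite[Theorem 1.3]{Tro}. If
$H_1,\dots,H_J$ are independent random Hermitian $d\times d$ matrices with mean zero and
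$\|H_j\|\le1$, then for $t>0$ the largest eigenvalue of $\frac1J\sum_jH_j$ is at least $t$ with
probability at most $d\,e^{-Jt^2/8}$.

\begin{proposition}
For every $\alpha>0$, Proposition~\ref{prop:code} holds with
$L\le d_A^{\,n}\lceil2^{\alpha n}\rceil$ in place of $L=d_A^{\,qn}$, and with $c$ depending also on
$\alpha$.
\end{proposition}

\begin{proof}
Keep $\rho,\psi,\sigma,\delta$ and $r$ from the proof of Proposition~\ref{prop:code}. Take $T$ from
Lemma~\ref{lem:test} for the set $\Omega$ of \emph{all} states $\omega$ with $\omega_F=\sigma$ and
$I(F;B)_\omega\ge\inf_{\cN\in\fI}I(\rho,\cN)$. This set is invariant under conjugation by the
unitaries $\sigma^{\mathrm is}$, $s\in\mathbb R$.

The operator $\sigma^{\otimes n}$ has at most $(n+1)^{d_A}$ distinct eigenvalues, so one of its
eigenprojections $E$ has weight $p:=\tr(E\sigma^{\otimes n})\ge(n+1)^{-d_A}$. The parties share
$\Phi:=p^{-1}E\psi^{\otimes n}E$, which is maximally entangled between the range of $E$ and a
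subspace of $\cH_A^{\otimes n}$. A product channel with mean in $\fI$ maps $\Phi$ to
$\eta':=p^{-1}E\eta E$, where $\eta:=\bigotimes_i\omega(\cN_i)$. Each state
$(\sigma^{\mathrm is})^{\otimes n}\eta\,(\sigma^{-\mathrm is})^{\otimes n}$ satisfies
\eqref{eq:accept}. As $s_0\to\infty$, the average of these states over $s\in[0,s_0]$ tends to
$\sum_{E'}E'\eta E'\ge p\eta'$, the sum being over all eigenprojections of $\sigma^{\otimes n}$. Hence
\[
 \tr\big((\one-T)\eta'\big)\le p^{-1}2^{-nc'}.
\]

Draw independent Haar unitaries $U_1,\dots,U_M$ on the range of $E$, extended by the identity on
its complement, with $M=\lceil2^{nR}\rceil$. To send $m$, the sender turns $\Phi$ into
$U_m\Phi U_m^*$ by a unitary on her own side and transmits her part. The receiver obtains
$U_m\eta'U_m^*$ and uses Lemma~\ref{lem:seq} with $T_l:=U_lTU_l^*$. The error is $\tr(Z_m\eta')$,
where $Z_m:=U_m^*(\one-D_m)U_m$ lies between $0$ and $\one$ and does not depend on the channels.
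For $l\ne m$,
\[
 \mathbb E\big[U_l^*U_m\eta'U_m^*U_l\big]=\frac{E}{\tr E}\otimes\eta'_{B^n}
 \le p^{-1}\sigma^{\otimes n}\otimes\eta'_{B^n}.
\]
So \eqref{eq:seq}, \eqref{eq:reject} and Jensen's inequality give
\[
 \tr\big(\mathbb E[Z_m]\,\eta'\big)\le2p^{-1/2}\big(2^{-nc'}+2^{-n\delta}\big)^{1/2}=:\epsilon_n .
\]

Now draw $J:=\lceil2^{\alpha n}\rceil$ such codes independently, with error operators $Z_m^{(j)}$.
By the tail bound, the inequalities
\[
 \frac1J\sum_{j=1}^JZ^{(j)}_m\le\mathbb E[Z_m]+2^{-\alpha n/4}\one\qquad(m\in[M])
\]
all hold with probability at least $1-M(d_Ad_B)^ne^{-2^{\alpha n/2}/8}$, which is positive for large
$n$. Fix such a family. The parties select $j$ uniformly by measuring an additional maximally
entangled state of Schmidt rank $J$. The resulting code has $L\le d_A^{\,n}J$, and its maximal error
is at most $\epsilon_n+2^{-\alpha n/4}$, which decays exponentially.
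\end{proof}

\end{document}
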